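# A Hoeffding inequality for multivariate ranks and distribution-free bounds for the empirical angular measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods for multivariate extremes use one sample twice: to standardize the margins by ranks, and to fit a rule to the most extreme standardized points. We show that in fixed dimension this reuse costs only logarithmic factors, whatever the distribution. Uniformly over a class of Vapnik–Chervonenkis dimension $V$, the empirical angular measure based on $k$ extremes is within $\sqrt{V/k}$, up to such factors, of its out-of-sample counterpart. For arbitrary classes, the ranks are smoothed over a window of polylogarithmic width. Semi-algebraic classes need no smoothing. The bounds follow from a sub-Gaussian inequality for Rademacher sums with rank-dependent coefficients, proved by Fourier analysis, partial colouring and the Park–Pham theorem. The dependence on the dimension $d$ cannot be polynomial: a class of VC-dimension one can overfit until $k$ is of order $2^d$. Applications to minimum-volume sets and classification are given.

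## 1. Learning from rank-standardized extremes

The angular measure $\Phi_p$ describes the directions in which a standardized random vector takes large values. It underlies methods for anomaly detection [18] and classification [14] in extreme regions. With known margins, these methods rest on a VC inequality of order $\sqrt{V/k}$ that is valid for every distribution [13]. In practice the margins are estimated by ranks, and the standardized observations are dependent.

**The empirical angular measure.** The bivariate limit theory of the rank-based estimator is developed in [9, 10, 15]. In general dimension, Clémençon, Jalalzai, Lhaut, Sabourin and Segers [5] bound its error by a bias plus a term of order $\log k/\sqrt k$. They enclose the random sets created by ranking between deterministic ones. This requires sets that avoid the faces of the sphere, little angular mass near their boundaries, and finite VC-dimension of the enclosing sets. The recent surveys [6, 11] refer to that work for finite-sample guarantees with ranks. It leaves open whether ranks admit a theory that, like the classical one, assumes nothing about the distribution.

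**The target.** Such a theory cannot concern $\Phi_p(A)$ itself, which is not uniformly estimable even when there is no bias (Proposition 5.1). However, a learned rule is applied to new observations standardized with the *estimated* margins. Its error rate and false alarm rate are values of the law of such an observation, given the sample. We call the tail part of that law the *predictive angular measure*.

**Concentration inequalities.** We prove that the empirical and predictive angular measures differ by at most
$$C(\log k)^C\sqrt{\frac{V+\log(1/\delta)}{k}}$$
with probability $1-\delta$, where $C$ depends only on $d$. Regular variation, densities and continuous margins are not required, and the sets may touch the faces. With slightly smoothed ranks, nothing is assumed about their shape either.

The bound has the same order in $V$, $\delta$ and $k$ as with known margins, up to logarithms. It therefore covers models whose complexity grows almost linearly in $k$, and some classes of infinite VC-dimension.

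**Method and related work.** That unsupervised preprocessing can bias risk estimates is shown in [16]. Sample splitting avoids the difficulty but does not analyse the estimator in use. Uniform stability [4] gives a deviation of order $1/h$ for ranks smoothed over a window of width $h$, so it would need $h$ of order $\sqrt k$.

Our main tool, Theorem 3.1, may be viewed as a version of Davie's estimate [7] for $d$ walks that take the same steps in different orders. The proof uses Beck's partial colouring method [3], the passage to spread subfamilies from [1, 12], and the Kahn–Kalai conjecture, proved by Park and Pham [17].

**Outline.** Section 2 introduces the estimators, Section 3 states the inequalities and Section 4 applies them. Section 5 gives lower bounds and Section 6 concludes. Proofs are in the Appendices. Throughout, $C$ denotes a constant depending only on $d$, whose value may change between occurrences.

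## 2. Ranks and upper tail dependence

### 2.1. Angular measure

Let $X$ have distribution $P$ on $\mathbb R^d$. For $p\in[1,\infty]$, put $\mathbb S_p=\{x\ge0:\|x\|_p=1\}$ and $\theta_p(x)=x/\|x\|_p$. For a Borel set $A\subseteq\mathbb S_p$, let
$$\mathcal C_A=\{x\ge 0:\|x\|_p\ge1,\ \theta_p(x)\in A\}.$$
Suppose the margins $F_j$ are continuous and $v(X)=(1/(1-F_j(X_j)))_j$ is regularly varying. The angular measure is then determined by $\Phi_p(A)=\lim_{t\to\infty}t\,\mathbb P[v(X)\in t\mathcal C_A]$ on its continuity sets. Our concentration bounds do not require it to exist.

### 2.2. Ranks of old and new observations

Let $X_1,\dots,X_n$ be an independent sample from $P$. With signs taken componentwise and $\operatorname{sgn}0=0$, define
$$r(x)=\frac{n+1}{2}\mathbf 1+\frac12\sum_{i=1}^n\operatorname{sgn}(X_i-x)\ \in\ \mathbb L:=(\tfrac12\mathbb Z)^d. \tag{2.1}$$
Without ties, $r_j(X_i)$ is the rank of $X_{ij}$ counted from the top. A new value between the $m$th and $(m+1)$th largest receives the rank $m+\frac12$.

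For an integer $H\ge0$, let $\xi$ have independent coordinates distributed as $(\mathrm{Bin}(2H,\frac12)-H)/2$. Thus $|\xi_j|\le H/2$. The *smoothed version* of a function $f$ on $\mathbb L$ is $\bar f(r)=\mathbb E f(r+\xi)$.

### 2.3. Empirical and predictive angular measures

Put $v_n(r)=((n+1)/\max(r_j,\frac12))_j$. For $k\le n$, let $f_A(r)=\mathbb 1\{v_n(r)\in\frac nk\mathcal C_A\}$, and define
$$\widehat\Phi^H_p(A)=\frac1k\sum_{i=1}^n\bar f_A(r(X_i)),\qquad \Psi^H_p(A)=\frac nk\int\bar f_A(r(x))\,dP(x).$$
For continuous margins, $\widehat\Phi_p^0$ is exactly the empirical angular measure of [5, 9, 10]. The random measure $\Psi_p^H$ is the predictive angular measure. Up to the factor $n/k$, it is the probability, given the sample, that a new observation is declared extreme with direction in $A$.

## 3. Concentration inequalities

### 3.1. Rademacher sums with rank-dependent coefficients

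Symmetrization splits a pooled sample at random into training and test points. The ranks depend on the split, so every coefficient of the resulting Rademacher sum depends on all the other signs. Hoeffding's inequality nevertheless survives.

For a function $f$ on a lattice, write
$$\operatorname{var}(f)=\sup_{w,\Delta}\sum_{t\in\mathbb Z}|f(w+(t+1)\Delta)-f(w+t\Delta)|,$$
where $w$ and $\Delta$ range over the lattice.

**Theorem 3.1.** *Let $z_1,\dots,z_N\in\mathbb R^d$ with $N\ge2$, let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put*
$$W_i=\sum_{l:\sigma_l=1}\operatorname{sgn}(z_l-z_i).$$
*Let $f_1,\dots,f_N:\mathbb Z^d\to[-1,1]$ all satisfy (a), or all satisfy (b):*

*(a) $f_i(w)=\mathbb E\phi_i(w+2\xi)$ for some $|\phi_i|\le1$, where $C\log^3N\le H\le N$. In this case set $b=1$.*

*(b) $\operatorname{var}(f_i)\le b$, where $b\ge1$.*

*Then, for all $x\ge1$,*
$$\mathbb P\Big[\Big|\sum_{i=1}^N\sigma_if_i(W_i)\Big|>Cb\,(\log_2N)^C\sqrt{Nx}\Big]\le e^{-x}.$$

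The proof is given in Appendix A.

### 3.2. Concentration bounds for the empirical angular measure

Let $(X_i,Y_i)$, $i\le n$, be independent with an arbitrary common distribution $P$ on $\mathbb R^d\times\mathcal Y$. For $f:\mathcal Y\times\mathbb L\to[0,1]$, put
$$\mathcal D(f)=\frac1k\sum_{i=1}^nf(Y_i,r(X_i))-\frac nk\int f(y,r(x))\,dP(x,y).$$

**Assumption 3.1.** The class $\mathcal F$ is countable and consists of measurable functions $\mathcal Y\times\mathbb L\to[0,1]$ that vanish when $\min_jr_j>2dk$. For some $V\ge1$, it has at most $(m+1)^V$ distinct restrictions to any $m$ points.

**Theorem 3.2.** *Under Assumption 3.1, let $k\ge C$, $e^{-k}\le\delta<1$ and*
$$\varepsilon=C(\log k)^C\sqrt{\frac{V+\log(1/\delta)}k}.$$

*(a) If $H=\lceil\log^4k\rceil$, then $\sup_{f\in\mathcal F}|\mathcal D(\bar f)|\le\varepsilon$ with probability at least $1-\delta$.*

*(b) If $\operatorname{var}(f(y,\cdot))\le b$ for all $f$ and $y$, where $b\ge1$, then $\sup_{f\in\mathcal F}|\mathcal D(f)|\le b\varepsilon$ with probability at least $1-\delta$.*

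The proof is given in Appendix B. Say that $A\subseteq\mathbb S_p$ has *crossing number* at most $b$ if every line meets $\{r\in(0,\infty)^d:(1/r_j)_j\in\mathcal C_A\}$ in at most $b$ intervals.

**Corollary 3.1.** *Let $\mathcal A$ be a class of Borel subsets of $\mathbb S_p$ with VC-dimension at most $V$. Take $k,\delta,H$ as in Theorem 3.2. For every distribution $P$, with probability at least $1-\delta$,*
$$\sup_{A\in\mathcal A}|\widehat\Phi_p^H(A)-\Psi_p^H(A)|\le\varepsilon. \tag{3.1}$$
*If the crossing numbers are at most $b$, then (3.1) also holds with $H=0$ and the bound $2b\varepsilon$.*

*Proof.* If $f_A(r)=1$, then $\min_jr_j\le dk(n+1)/n$. Only finitely many values of $r(x)+\xi$ occur, so we may take $\mathcal A$ finite. Sauer's lemma gives Assumption 3.1. For $H=0$, set $f_A$ to zero outside $(0,\infty)^d$. Its variation is then at most $2b$. ∎

**Remark 3.1 (Arbitrary sets without smoothing).** Let $f_A^+$ and $f_A^-$ be the maximum and minimum of $f_A$ over lattice cubes of radius $H$. Apply Theorem 3.2(a) to the corresponding functions of radius $H/2$, for which $V$ may be replaced by $CV\log k$. After enlarging $C$, with probability at least $1-\delta$ and for all $A\in\mathcal A$,
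$$\frac nk\int f_A^-(r(x))\,dP(x)-\varepsilon\ \le\ \widehat\Phi^0_p(A)\ \le\ \frac nk\int f_A^+(r(x))\,dP(x)+\varepsilon.$$
The unsmoothed estimator is thus framed by predictive probabilities of sets that differ by $O(\log^4k)$ ranks.

**Remark 3.2 (Data-driven choices).** Since the bound involves only $\log(1/\delta)$, a union bound makes it simultaneous over thresholds $k$ and over a sequence of classes. Both may then be selected from the data.

### 3.3. Examples

**Example 3.1 (Semi-algebraic classes).** Let $p$ be rational or infinite. Sets defined by a bounded number of polynomial inequalities of bounded degree have bounded VC-dimension and crossing number [8]. This includes the linear restrictions of [5] and their unions and intersections of bounded size. No smoothing is needed.

**Example 3.2 (Growing models).** For trees, neural networks or any other classes of VC-dimension $V_k$, the bound (3.1) tends to zero once $V_k(\log k)^{2C}=o(k)$. The shape of the decision regions plays no role.

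**Example 3.3 (All planar convex sets).** Take $d=2$ and $k=n$, so that all observations are used. A convex lattice polygon in a square of side $O(n)$ has $O(n^{2/3})$ vertices [2]. Convex sets therefore leave $\exp(O(n^{2/3}\log n))$ traces on the possible rank vectors. By Theorem 3.2(b), their training and test frequencies agree uniformly to within $n^{-1/6}$, up to logarithms, for every $P$. This fails with known margins, because a copula can give positive mass to a strictly convex arc.

## 4. Applications to statistical learning

We use $H=\lceil\log^4k\rceil$, so a new point is standardized as $\widetilde V=v_n(r(X)+\xi)$. If the sets involved have crossing numbers at most $b$, everything below also holds with $H=0$ and $2b\varepsilon$ in place of $\varepsilon$.

### 4.1. Minimum-volume set estimation

Assume $\mathbb S_p\in\mathcal A$. Following [18, 5], let $\widehat A$ have minimal volume among the sets $A\in\mathcal A$ with $\widehat\Phi_p^H(A)\ge\alpha-\varepsilon$. On the event (3.1), every set of predictive mass at least $\alpha$ is feasible. Hence
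$$\Psi_p^H(\widehat A)\ge\alpha-2\varepsilon,\qquad\operatorname{vol}(\widehat A)\le\inf\{\operatorname{vol}(A):A\in\mathcal A,\ \Psi_p^H(A)\ge\alpha\}.$$
An alarm is raised when $\|\widetilde V\|_p\ge n/k$ and $\theta_p(\widetilde V)\notin\widehat A$. On the same event, the false alarm probability is at most
$$\frac kn\big\{\widehat\Phi_p^H(\mathbb S_p\setminus\widehat A)+2\varepsilon\big\}.$$
This bound involves no unknown feature of $P$.

### 4.2. Classification in extreme regions

Let $Y\in\{-1,1\}$, and let $\mathcal G$ be a class of angular classifiers with VC-dimension at most $V$. The risk of $g$ as it is actually deployed is
$$R_n(g)=\frac nk\,\mathbb P\big[g(\theta_p(\widetilde V))\ne Y,\ \|\widetilde V\|_p\ge n/k\ \big|\ \text{sample}\big].$$
Let $\hat g$ minimize its empirical version, averaged over $\xi$.

**Theorem 4.1.** *For every distribution of $(X,Y)$, and $k,\delta$ as in Theorem 3.2, with probability at least $1-\delta$,*
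$$R_n(\hat g)\le\inf_{g\in\mathcal G}R_n(g)+2\varepsilon.$$

*Suppose in addition that the margins are continuous and that $t\,\mathbb P[v(X)/t\in\cdot\,,Y=y]$ converges in the sense of regular variation for $y=\pm1$. Let $L_\infty(g)$ be the limiting risk, as in [5]. If $\mathcal G$ is fixed, $k\to\infty$ and $k/n\to0$, then*
$$R_n(\hat g)\le\inf\{L_\infty(g):g\in\mathcal G,\ \Phi_p(\partial\{g=1\})=0\}+o_{\mathbb P}(1).$$

Regularity is thus required only of the classifier used for comparison. The proof is given in Appendix B.

## 5. Lower bounds

**Proposition 5.1.** *Take $p=\infty$. In each statement the margins are continuous.*

*(i) Let $d\ge3$ and $n\ge3k$. There are a distribution and a nested class $\mathcal A$, with crossing numbers at most $d$, such that for every $H\ge0$,*
$$\mathbb E\sup_{A\in\mathcal A}|\widehat\Phi_p^H(A)-\Psi_p^H(A)|\ge\frac1{32}\min\Big(1,\sqrt{\frac{2^d}k}\Big)-\frac{2^ddH}k-e^{-ck},$$
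*where $c>0$ is an absolute constant.*

*(ii) Let $d=2$ and $n\ge2$. There are a distribution and a Borel set $A$ with $\Psi_p^0(A)=0$ and $\mathbb E\widehat\Phi_p^0(A)\ge1/3$.*

*(iii) Let $d=2$ and $A=\{\theta_1<\theta_2\}$. Every estimator of $\Phi_p(A)$ has worst-case expected error at least $1/2$, even among distributions with $t\,\mathbb P[v(X)\in t\mathcal C_A]=\Phi_p(A)$ for all $t\ge2$.*

By (i), rank standardization can require exponentially many extremes for a class of VC-dimension one. By (ii), smoothing and the crossing condition cannot both be dropped. Statement (iii) explains the choice of target.

## 6. Conclusion

In fixed dimension, rank-standardized extremes obey the classical VC inequality up to logarithms, under every distribution. The constants and logarithmic powers obtained here are large, so the result identifies a rate and does not supply a practical confidence band. Whether the logarithms can be removed remains open, as does the exact growth in $d$. For estimating $\Phi_p$ itself, regularity conditions such as those of [5] remain necessary.

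## Appendix A. Proof of Theorem 3.1

The sum is bounded by $N$, so we may assume that $N$ is large in terms of $d$. Put $L=\log_2N$, $[N]=\{1,\dots,N\}$ and $s_i(l)=\operatorname{sgn}(z_l-z_i)$. For $\alpha\in\mathbb R^d$, regard $\alpha\cdot s_i$ as a vector in $\mathbb R^N$, with Euclidean norm $\|\cdot\|$. For $\chi\in\mathbb Z^N$, put $W_i(\chi)=\sum_l\chi_ls_i(l)$. Then
$$\langle\alpha\cdot s_i,\chi\rangle=\alpha\cdot W_i(\chi),\qquad\sum_i\chi_iW_i(\chi)=0. \tag{A.1}$$
The second identity holds because $s_i(l)=-s_l(i)$.

Fix an integer $\ell$ with $(\ell+1)^{d/\ell}\le\sqrt2$, and let $Q=\{-\ell,\dots,\ell\}^d$.

### A.1. Two lemmas

The first lemma expresses that, for most $i$, knowing $W_i$ and a few linear statistics of the signs reveals little about $\sigma_i$.

Let $\mathcal L\subseteq\mathbb R^N$ be a subspace and let $T\subseteq[N]$. A *test pair* for $i$ is a pair $(y,\alpha)\in\mathbb R^N\times\mathbb R^d$ with $y-\alpha\cdot s_i\in\mathcal L$. Consider the numbers $\lambda\ge0$ for which some $\chi\in\{-1,0,1\}^N$ satisfies
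$$\chi_i=1,\quad\operatorname{supp}\chi\subseteq T\cup\{i\},\quad\chi\perp\mathcal L,\quad\Delta:=W_i(\chi)\in Q, \tag{A.2}$$
$$y_i^2+(\alpha\cdot\Delta)^2\le\lambda\|y\|^2\quad\text{for all test pairs for }i. \tag{A.3}$$
Let $\lambda_i(\mathcal L,T)$ be the least such number, or $1$ if there is none below $1$. It is nondecreasing in $\mathcal L$ and does not depend on whether $i\in T$.

**Lemma A.1.** *If $\mathcal L$ is spanned by $m\ge1$ integer vectors with entries in $[-N,N]$, then $\sum_{i\in T}\lambda_i(\mathcal L,T)\le CmL^3$.*

*Proof.* Fix $\lambda\in(0,1)$ and let $B=\{i\in T:\lambda_i>\lambda\}$. We show that $|B|\le CmL^2/\lambda$. Integrating over $\lambda\in[1/N,1)$ then gives the lemma.

Say that $i\in B$ is of the first kind if it has a test pair with $y_i=1$ and $\|y\|^2\le8/\lambda$. Select one such pair.

Otherwise $i$ is of the second kind, and all its test pairs satisfy $y_i^2\le\lambda\|y\|^2/8$. For each $\Delta\in Q$, select a test pair with $\alpha\cdot\Delta=1$ and $\|y\|^2\le2/\lambda$, if one exists. Such a pair has $|y_i|\le1/2$.

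Group the indices of the first kind by the signs of $(\alpha\cdot\Delta)_{\Delta\in Q}$. Put those of the second kind in one further group. There are at most $C$ groups. Let $B'$ be one of them.

Sample each element of $B'$ with probability $\lambda/(256|Q|L)$. Retain a sampled $i$ if each of its selected vectors has $\sum y_l^2\le1/(16L)$, the sum running over sampled $l\ne i$. By Markov's inequality, a sampled index is retained with probability at least $1/2$. So some outcome gives a retained set $B''$ with $|B''|\ge\lambda|B'|/(CL)$.

By Hoeffding's inequality and a union bound, at least half of all sign vectors $\zeta$ on $B''$ satisfy
$$\Big|\sum_{l\in B''\setminus\{i\}}y_l\zeta_l\Big|<\frac12$$
for every $i\in B''$ and every vector $y$ selected for $i$.

For each of the $d$ coordinates, sort $B''$ by that coordinate and cut it into consecutive blocks of length $\ell$, the last possibly shorter. Record the block sums of $\zeta$ and its inner products with the $m$ spanning vectors. There are at most
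$$(2N^2+1)^m(\ell+1)^d\,2^{|B''|/2}$$
records. If $|B''|>CmL$, two distinct sign vectors as above share a record. Let $\chi\neq0$ be half their difference.

Then $\chi\perp\mathcal L$. Its block sums vanish, so its sums over initial or final segments are at most $\ell/2$ in absolute value. Hence $W_i(\chi)\in Q$ for all $i$. By (A.1), each pair selected for $i\in B''$ satisfies
$$|\alpha\cdot W_i(\chi)-y_i\chi_i|<1/2. \tag{A.4}$$

Suppose the group is of the first kind. By (A.4), $\chi_i\,\alpha\cdot W_i(\chi)>0$ whenever $\chi_i\ne0$, with $\alpha$ the vector selected for $i$. The sign patterns on $Q$ agree, so a single $\alpha$ works for all these $i$. Summing contradicts (A.1).

Suppose the group is of the second kind. Changing the sign of $\chi$ if necessary, take $i$ with $\chi_i=1$, and put $\Delta=W_i(\chi)$. By (A.4), no pair was selected for $(i,\Delta)$. Thus $(\alpha\cdot\Delta)^2\le\lambda\|y\|^2/2$ for all test pairs. Now (A.2) and (A.3) hold, contradicting $i\in B$.

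Therefore $|B''|\le CmL$, as required. ∎

We also use the following theorem [17, Theorem 1.1]. Let $\mathcal S$ be a nonempty family of nonempty subsets of a finite set, each of size at most $N$. Suppose that $\sum_{F\in\mathcal H}\rho^{|F|}>1/2$ whenever every member of $\mathcal S$ contains a member of $\mathcal H$. Then a random subset of density $\min(1,KL\rho)$ contains a member of $\mathcal S$ with probability at least $1/2$. Here $K\ge1$ is an absolute constant.

**Lemma A.2.** *Let $\mathcal S$ be a nonempty family of nonempty subsets of a finite set, each of size at most $N$. Let the weights $\rho_a\le1/(KL)$ be positive integer multiples of a common $\rho$. Suppose that for every set $F$, the proportion of members of $\mathcal S$ containing $F$ is at most $\prod_{a\in F}\rho_a$. Include each $a$ independently with probability $KL\rho_a$. The resulting set contains a member of $\mathcal S$ with probability at least $1/2$.*

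*Proof.* Replace each $a$ by $\rho_a/\rho$ copies. Choose a member of $\mathcal S$ uniformly, and then a uniform copy of each of its elements. This random set contains a given $F$ with probability at most $\rho^{|F|}$. So every cover $\mathcal H$ of the family of its possible values has $\sum_{F\in\mathcal H}\rho^{|F|}\ge1$. Apply the theorem and identify the copies. Each $a$ is then present independently, with probability at most $KL\rho_a$. ∎

### A.2. The main estimate

Write $e(x)=\exp(2\pi\mathrm ix)$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. For an integer $D\ge1$, put
$$\Omega_D=\{\omega\in(\mathbb R/\mathbb Z)^d:|D\omega_j|_{\mathbb T}\le1/L\text{ for all }j\}.$$

**Proposition A.1.** *Let $D\le(3L)^d$. Let $g_i:\mathbb Z^d\to[-1,1]$ have the form $g_i(w)=\int_{\Omega_D}e(\omega\cdot w)\hat g_i(\omega)\,d\omega$, with $|\hat g_i|\le N^{2d}$. If $D>1$, assume also that $\operatorname{var}(g_i)\le1$. Put*
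$$c_S=\mathbb E\prod_{i\in S}\sigma_ig_i(W_i).$$
*Then $\sum_{|S|=q}|c_S|\le(L^C\sqrt{N/q})^q$ for $L^3\le q\le N$.*

*Proof.* **Step 1: Fourier decomposition.** For $(\omega_i)_{i\in S}\in\Omega_D^S$, put $\varphi=\sum_{i\in S}\omega_i\cdot s_i$. By (A.1) and independence,
$$c_S=\int\prod_{i\in S}\frac{e(\varphi_i)-1}2\,\hat g_i(\omega_i)\prod_{l\notin S}\frac{e(\varphi_l)+1}2\,d\omega. \tag{A.5}$$

Let $\tau_0$ be the power of two in $(\frac14\sqrt{q/N},\frac12\sqrt{q/N}]$. Call the numbers $\tau_0,2\tau_0,\dots,1$ *labels*. There are at most $L$ of them.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Let $\psi_\tau$ be the periodization of $\psi(x/\tau)$. Its Fourier coefficients $\hat\psi_\tau(t)=\tau\hat\psi(\tau t)$ are bounded by $\tau$. The Wiener norm of a function is the sum of the absolute values of its Fourier coefficients. It is at most $C$ for $\psi_\tau$, and at most $C\tau$ for $\psi_\tau(x)(e(x)-1)$.

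For labels $\tau<1$, define
$$\gamma_{\tau,\Delta}(x,\omega)=\psi_\tau(x-\omega\cdot\Delta)\,\psi_\tau(D\omega\cdot\Delta),\qquad\gamma_\tau=1-\prod_{\Delta\in Q}(1-\gamma_{\tau,\Delta}).$$
Set $\gamma_1=1$, $\gamma_{\tau_0/2}=0$ and $M_\tau=(\gamma_\tau-\gamma_{\tau/2})(e(x)-1)/2$. Then $|M_\tau|\le1$ and $\sum_\tau M_\tau=(e(x)-1)/2$. If $\tau>\tau_0$ and $M_\tau(x,\omega)\ne0$, then
$$\max(|x-\omega\cdot\Delta|_{\mathbb T},\,|D\omega\cdot\Delta|_{\mathbb T})>\tau/8\quad\text{for all }\Delta\in Q. \tag{A.6}$$

We claim that there are functions $g_{i,\tau,t}$ on $\mathbb Z^d$ with
$$M_\tau(x,\omega)\hat g_i(\omega)=\sum_{t\in\mathbb Z}e(tx)\hat g_{i,\tau,t}(\omega),\qquad\sum_t\|g_{i,\tau,t}\|_\infty\le C\tau. \tag{A.7}$$
Such a bound is preserved under multiplication by a function of bounded Wiener norm. For $\tau=1$ it is therefore immediate. Otherwise it suffices to treat $\gamma_{\tau,\Delta}(e(x)-1)\hat g_i$. Write
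$$e(x)-1=\big(e(x-\omega\cdot\Delta)-1\big)e(\omega\cdot\Delta)+\big(e(\omega\cdot\Delta)-1\big).$$
The first term, multiplied by $\gamma_{\tau,\Delta}$, has Wiener norm at most $C\tau$. For the second, $\psi_\tau(D\omega\cdot\Delta)(e(\omega\cdot\Delta)-1)\hat g_i$ is the transform of
$$w\mapsto\sum_t\hat\psi_\tau(t)\big[g_i(w+(Dt+1)\Delta)-g_i(w+Dt\Delta)\big].$$
This is bounded by $\tau\operatorname{var}(g_i)$. If $D=1$, it is also bounded by $C\tau$, by the Wiener norm estimate. This proves (A.7).

Now replace each factor $(e(\varphi_i)-1)/2$ in (A.5) by $\sum_\tau M_\tau(\varphi_i,\omega_i)$. This gives one term for each *labelled set* $\{(i,\tau_i):i\in S\}$. By (A.7), that term equals
$$\sum_{t\in\mathbb Z^S}\mathbb E\prod_{i\in S}g_{i,\tau_i,t_i}(W_i(\chi^t)),$$
where $\chi^t_l=t_l$ on $S$ and $\chi^t_l=(1+\sigma_l)/2$ elsewhere. Its absolute value is at most
$$\prod_{i\in S}C\tau_i. \tag{A.8}$$

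Call a labelled set *active* if some $(\omega_i)\in\Omega_D^S$ satisfies
$$\sum_{l=1}^N|\varphi_l|_{\mathbb T}^2\le C_1qL,\qquad M_{\tau_i}(\varphi_i,\omega_i)\ne0\quad(i\in S).$$
We have $|(e(x)+1)/2|\le\exp(-|x|^2_{\mathbb T})$. So an inactive term is at most $N^{2dq}e^{-(C_1L-1)q}\le N^{-2q}$, for a suitable $C_1=C_1(d)\ge1$. There are at most $N^{2q}$ labelled sets, so the inactive ones contribute at most one in total. Fix one witness $(\omega_i)$ for each active set.

**Step 2: From the torus to real vectors.** Write $D\omega_i=a_i+\alpha_i$ with $a_i\in\mathbb Z^d$ and $\|\alpha_i\|_\infty\le1/L$. The vector $\sum_{i\in S}\alpha_i\cdot s_i$ is a sum of $d$ vectors, one for each coordinate. When the points are sorted by coordinate $j$, the $j$th of these has total variation at most $2q/L$.

It can therefore be approximated within $1/(4d)$ by a step function with at most $1+16dq/L$ steps and values in $(4d)^{-1}\mathbb Z$. Add the $d$ approximations and round to integers. This gives $\nu\in\mathbb Z^N$ with entries in $[-N,N]$, taken from a fixed collection of at most $N^{C(1+q/L)}\le C^q$ vectors. Define
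$$y=\sum_{i\in S}\alpha_i\cdot s_i-\nu,\qquad J=\sum_{i\in S}a_i\cdot s_i+\nu.$$
Then $\|y\|_\infty\le3/4$, the vector $J$ is integer, and $D\varphi=J+y$.

All congruences below are modulo $D$. We have $|y_l|\le3|y_l|_{\mathbb T}\le3D|\varphi_l|_{\mathbb T}$. Also, $J_l\not\equiv0$ implies $|\varphi_l|_{\mathbb T}\ge1/(4D)$. With $R=16C_1D^2L$, it follows that
$$\|y\|^2\le qR,\qquad\#\{l:J_l\not\equiv0\}\le qR. \tag{A.9}$$
For $i\in S$ with $\tau_i>\tau_0$ and $\Delta\in Q$, (A.6) gives
$$J_i\equiv a_i\cdot\Delta\quad\Longrightarrow\quad|y_i|+|\alpha_i\cdot\Delta|>\tau_i/8. \tag{A.10}$$

**Step 3: Reduction to spread families.** With a large constant $C_2=C_2(d)$, put
$$\Theta=1400RL^2,\qquad\kappa=\frac1{C_2R^2L^{12}},\qquad\Lambda=\frac{2\Theta KL}\kappa,\qquad\rho_\tau=\frac\tau\Lambda\sqrt{\frac qN}.$$
Note that $\Lambda\le L^C$. Call a pair $a=(i,\tau)$ a *vertex*, and put $\rho_a=\rho_\tau$.

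Consider a nonempty family $\mathcal S$ of active sets with the same $\nu$ and the same number of vertices of each label. Suppose its members share a designated set of vertices, the *core*. Their other vertices are *free*. The *weight* of $\mathcal S$ is $|\mathcal S|\prod\rho_a$, the product running over the free vertices of any one member. The family is *spread* if the free parts of its members satisfy the proportion bound in Lemma A.2.

*Claim. If $\mathcal S$ is spread and all free labels are at most $\tau$, then each member has fewer than $q/L^2$ free vertices with label $\tau$.*

Assume the claim for now. Start with all active sets having given $\nu$ and label counts, and with an empty core. Process the labels $\tau$ in decreasing order, in two moves.

First, choose a set $F$ of free vertices, keep the members containing it, and add it to the core. Take $F$, possibly empty, to maximize the resulting weight. The weight does not decrease, and by maximality the new family is spread.

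Second, add to the core the most frequent set of free vertices with label $\tau$, again keeping the members that contain it. By the claim, this divides the weight by at most $N^{q/L^2}=2^{q/L}$.

After at most $L$ rounds the weight is one, so initially it was at most $2^q$. By (A.8), the initial family contributes at most $2^q(C\Lambda\sqrt{N/q})^q$. There are at most $C^q$ choices of $\nu$ and $\binom{q+\lfloor L\rfloor}{q}\le4^q$ choices of label counts. The proposition follows.

**Step 4: Proof of the claim.** Suppose each member has $u\ge q/L^2$ free vertices with label $\tau$. Call the set of their indices its *top part*.

Let $G$ contain each vertex $a$ of label at most $\tau$ independently, with probability $\Theta KL\rho_a$. Obtain $G'$ by keeping each vertex of $G$ with probability $1/\Theta$. Say that a member *lies in* a vertex set if its free part does. By Lemma A.2,
$$\mathbb P[\text{some member lies in }G']\ge1/2. \tag{A.11}$$
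If $\tau=\tau_0$, then $\mathbb E|G'|\le KLq/\Lambda<u/2$, which contradicts (A.11). Hence $\tau>\tau_0$, and so $\tau>\frac12\sqrt{q/N}$.

Let $I$ be the set of indices occurring in $G$. Indices belong to $I$ independently, with a common probability $\pi\le\kappa\tau\sqrt{q/N}$. Thus
$$\pi\le2\kappa\tau^2,\qquad\pi^2N\le\kappa\tau^2q. \tag{A.12}$$
Let $T\subseteq[N]$ be an independent random set of density $\beta=1/(16RL^3)$, and put $\eta^2=\tau^2/(2^{13}RL^3)$.

Let $\mathcal U$ be the span of $\nu$ and of all $\alpha\cdot s_l$, where $l$ is a core index or belongs to $I$. Define $\mathcal U_i$ in the same way but omitting $l=i$, and put $\lambda_i=\lambda_i(\mathcal U_i,T)$. Each of the following three events has probability at least $15/16$.

*(E1) $\sum_{i\in I}\lambda_i\le\eta^2q/(2L^3)$.*

Indeed, $\lambda_i$ is independent of whether $i\in I$ and of whether $i\in T$. By monotonicity, Lemma A.1 and (A.12),
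$$\mathbb E\sum_{i\in I}\lambda_i=\frac\pi\beta\,\mathbb E\sum_{i\in T}\lambda_i\le\frac\pi\beta\,CL^3(q+\pi N)\le CRL^6\kappa\tau^2q.$$
Markov's inequality applies once $C_2$ is large enough.

*(E2) For every member, at most $3qL$ indices $l\in I$ have $|y_l|\ge\tau/16$.*

For a fixed member this count is binomial. By (A.9) and (A.12), its mean is at most $256\pi qR/\tau^2\le q$. So it exceeds $3qL$ with probability at most $2^{-3qL}=N^{-3q}$. There are at most $N^{2q}$ members.

*(E3) If some member lies in $G'$, then a thin one does.* Here a member is *thin* if at most $q/L^3$ indices $l\in T$ have $J_l\not\equiv0$.

To see this, take the first member lying in $G'$, in a fixed order. It is independent of $T$. Now use (A.9) and Markov's inequality.

Fix $G$ and $T$ satisfying (E1) and (E2). We count the top parts of thin members lying in $G$.

Let $I'=\{i\in I:\lambda_i<1\}$, so that $|I\setminus I'|\le q$. For $i\in I'$, choose $\chi^i$ and $\Delta_i$ attaining $\lambda_i$ in (A.2) and (A.3). Define a linear map on $\mathcal U$ by
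$$\mathcal Ry=(y_i,\ \alpha_i\cdot\Delta_i)_{i\in I'}\qquad\text{for }y=t\nu+\sum_l\alpha_l\cdot s_l.$$
By (A.3), this map is well defined. Its squared Hilbert–Schmidt norm is at most $2\sum_{i\in I'}\lambda_i\le\eta^2q/L^3$. So at most $q/L^3$ singular values exceed $\eta$, and none exceeds $\eta\sqrt N$.

Take a net in the span of the corresponding singular vectors. It splits the image of the ball $\|y\|^2\le qR$ into at most $(3\sqrt N)^{q/L^3}\le4^u$ parts, each of diameter at most $4\eta\sqrt{qR}$.

Group the thin members lying in $G$ by the part containing $\mathcal Ry$ and by the residues of $J$ on $T$. The residues have at most $(ND)^{q/L^3}\le4^u$ possible values. So there are at most $16^u$ groups.

In each group choose a representative, with index set $S^*$ and vectors $y^*,J^*$. Put
$$B=S^*\cup(I\setminus I')\cup\{l:J_l^*\not\equiv0\}\cup\{l\in I:|y_l^*|\ge\tau/16\}.$$
Then $|B|\le4qR$. Take any member of the group, and an index $i\notin B$ in its top part. By (A.1) and (A.2),
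$$\langle J,\chi^i\rangle=a_i\cdot\Delta_i,\qquad\langle J^*,\chi^i\rangle=0.$$
Since $J\equiv J^*$ on $T$ and $J_i^*\equiv0$, subtracting gives $J_i\equiv a_i\cdot\Delta_i$. So (A.10) applies.

The $i$th component of $\mathcal Ry^*$ is $(y_i^*,0)$, with $|y_i^*|<\tau/16$. Hence $i$ contributes more than $\tau^2/512$ to $\|\mathcal Ry-\mathcal Ry^*\|^2$. The number of such $i$ is therefore at most $512\cdot16\eta^2qR/\tau^2=q/L^3$.

A top part thus consists of at most $u$ elements of $B$ and at most $q/L^3$ other indices. The total number of top parts is at most
$$16^u\Big(\frac{4eqR}u\Big)^u(N+1)^{q/L^3}\le(700RL^2)^u=(\Theta/2)^u.$$
Each survives the passage from $G$ to $G'$ with probability $\Theta^{-u}$. The probability in (A.11) is therefore at most $3/16+2^{-u}<1/2$, since $u\ge L$. This contradiction proves the claim. ∎

### A.3. Completion of the proof

Let the $g_i$ be as in Proposition A.1, and put $Z=\sum_i\sigma_ig_i(W_i)$. For $|t|\le1/2$, the inequality $1+x\ge e^{x-x^2}$ gives
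$$e^{-t^2N}\,\mathbb Ee^{tZ}\le\mathbb E\prod_i\big(1+t\sigma_ig_i(W_i)\big)\le\sum_{q<L^3}N^q+\sum_{q\ge L^3}\Big(\frac{t^2L^CN}q\Big)^{q/2}.$$
Since $(a/q)^{q/2}\le2^{-q}e^{2a}$, we obtain
$$\mathbb Ee^{tZ}\le2\exp(L^4+t^2L^CN).$$
For $|t|>1/2$ the same bound follows from $|Z|\le N$. Chernoff's inequality now yields
$$\mathbb P\big[|Z|>L^C\sqrt{Nx}\big]\le e^{-x},\qquad x\ge1. \tag{A.13}$$

*Case (a).* Set $\phi_i$ to zero outside $[-2N,2N]^d$. This does not change $f_i(W_i)$. Then $\hat f_i=\hat\phi_i\prod_j\cos^{2H}(\pi\omega_j)$, with $|\hat\phi_i|\le N^{2d}$. Outside $\Omega_1$ we have $|\hat f_i|\le N^{2d}e^{-2H/L^2}\le1/N$. Discarding those frequencies changes the sum by at most one. Half of the remaining function satisfies Proposition A.1 with $D=1$, so (A.13) applies.

*Case (b).* Set $f_i$ to zero outside $[-N,N]^d$. Its variation is then at most $b+2$. Let $h=\lceil2L\rceil$. Partition unity on the torus by products of tent functions on the grid of mesh $h^{-d-1}$. There are at most $L^C$ of them, each of Wiener norm one.

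By Dirichlet's approximation theorem, each grid point $\omega$ has some $D\le h^d$ with $\max_j|D\omega_j|_{\mathbb T}\le1/h$. The corresponding tent is supported in $\Omega_D$.

Multiplying $\hat f_i$ by this tent convolves $f_i$ with a kernel of $\ell^1$-norm one. This increases neither the supremum nor the variation. The real part of the result, divided by $b+2$, satisfies Proposition A.1. Apply (A.13) to each piece and take a union bound. ∎

## Appendix B. Proofs of the statistical bounds

*Proof of Theorem 3.2.* Write $g=\bar f$ in case (a), where we set $b=1$, and $g=f$ in case (b). For large $k$, each $g$ vanishes when $\min_jr_j>3dk$.

**Localization.** If $12dk\ge n$, put $E=\mathbb R^d$. Otherwise choose $t_j$ with
$$P(x_j>t_j)\le12dk/n\le P(x_j\ge t_j),$$
and put $E=\bigcup_j\{x:x_j>t_j\}$. Let $M$ be the number of observations in $E$.

By Bernstein's inequality and $\delta\ge e^{-k}$, the following hold together with probability at least $1-\delta/2$:

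- $M\le Ck$ and $|M-nP(E)|\le C\sqrt{k\log(8/\delta)}$.
- If $12dk<n$, then for each $j$ at least $6dk$ observations have $X_{ij}\ge t_j$.

By the second property and (2.1), $g(y,r(x))=0$ for $x\notin E$. We may assume $P(E)>0$. Put
$$S(g)=\sum_{i:X_i\in E}g(Y_i,r(X_i)),\qquad m(g)=\int g(y,r(x))\,dP(x,y\mid x\in E).$$
On the event above,
$$k|\mathcal D(g)|\le|S(g)-Mm(g)|+|M-nP(E)|.$$
It remains to bound the first term. Condition on the indices of the observations in $E$ and on all the other observations. Assume $\lceil\log^4k\rceil\le M\le Ck$, since for smaller $M$ the trivial bound $M$ suffices.

**Symmetrization.** Draw $M$ further observations from $P(\cdot\mid x\in E)$. Let $S'(g)$ be the corresponding sum, computed with the same map $r$. Given the sample, $S'(g)$ has mean $Mm(g)$ and variance at most $M$. By Chebyshev's inequality,
$$\mathbb P\Big[\sup_g|S(g)-Mm(g)|>t+\sqrt{2M}\Big]\le2\,\mathbb P\Big[\sup_g|S(g)-S'(g)|>t\Big].$$

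Pool the $N=2M$ points as $(z_i,y_i)$, and give the original ones the sign $\sigma_i=1$. Given the pool, $\sigma$ is uniform among the vectors with sum zero. Since $\binom{2M}M4^{-M}\ge1/(2\sqrt M)$, we may use independent signs at the cost of a factor $2\sqrt M$ in probability.

By (2.1), $r(z_i)=c_i+W_i/2$, where $c_i\in\mathbb L$ does not depend on $\sigma$. Therefore
$$S(g)-S'(g)=\sum_{i=1}^N\sigma_i\,g(y_i,c_i+W_i/2).$$
Theorem 3.1 applies to this sum. It involves the values of $f$ at no more than $k^C$ fixed points, so there are at most $k^{CV}$ different sums. A union bound with $x=C(V\log k+\log(1/\delta))$ finishes the proof. ∎

*Proof of Theorem 4.1.* Apply Theorem 3.2 to the functions $(y,r)\mapsto f_{\{g=-y\}}(r)$. The empirical risk and $R_n$ then differ by at most $\varepsilon$ uniformly over $\mathcal G$, which gives the first assertion.

For the second, it suffices to show that $R_n(g)\to L_\infty(g)$ in probability for each $g$ with a $\Phi_p$-null boundary. By rank invariance, take the margins to be unit-Pareto.

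Consider the maps $T_n(x)=\frac kn v_n(r(\frac nkx)+\xi)$. Each coordinate is nondecreasing in $x_j$. For $x_j>0$, it converges to $x_j$ in probability, by the binomial law of large numbers. This is uniform in $\xi$, because $H=o(k)$.

Every subsequence thus has a further subsequence along which, almost surely, $T_n(x_n)\to x$ whenever $x_n\to x$. The sets $T_n^{-1}(\{\|x\|_p\ge1\})$ then stay bounded away from the origin. The extended continuous mapping theorem, applied to the measures $\frac nk\mathbb P[\frac knX\in\cdot\,,Y=y]$, gives the convergence. ∎

## Appendix C. Proof of Proposition 5.1

**(i)** We may assume $2^ddH\le k/32$, since otherwise the bound is negative. Let $U$ be uniform on $(0,1)$, and let $U^{(j)}$ be $U$ with its $j$th binary digit flipped. Define $X$ as follows:

| Type | Probability | $X$ |
|---|---|---|
| I | $k/(4n)$ | $(2+U^{(1)},\dots,2+U^{(d-2)},\ 2+U,\ 1+U)$ |
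| II | $2k/n$ | $(1+U,\dots,1+U,\ 2+U)$ |
| III | the remainder | $(U,\dots,U)$ |

Put
$$h_t(r)=\sum_{j\le d-2}|r_j-r_{d-1}|-t|r_d-r_{d-1}|.$$
Let $\mathcal A$ consist of the sets $A_t=\{\theta>0:h_t(1/\theta)>0\}$ for $t\ge0$. They are nested. Along any line, $h_t$ has at most $d$ affine pieces, so their crossing numbers are at most $d$.

Let $M$ and $M'$ count the observations of types I and II. Divide type I into $2^{d-2}$ cells according to the first $d-2$ digits of $U$. The count $M_c$ in cell $c$ is binomial with mean $\mu=k2^{-d}$.

Flipping digit $j$ reverses the order of two numbers exactly when they first differ at that digit. Hence every point of cell $c$, whether in the sample or new, satisfies
$$h_t(r)=M-M_c-tM'.$$

Outside an event of probability at most $4e^{-ck}$, we have $k/5\le M\le k/3$ and $3k/2\le M'\le3k$. Choose $t=(M-\mu)/M'$, which then lies in $[1/40,1]$. Thus $h_t=\mu-M_c$ on cell $c$.

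Smoothing changes $h_t$ by at most $dH\le k/256$. Type II points have $h_t=-tM\le-k/200$, so they are never counted. Type III points are not extreme, while type I points always are. Consequently
$$k(\Psi_p^H-\widehat\Phi_p^H)(A_t)\ge\sum_c(\mu-M_c)_+-2^{d-2}dH-E_H.$$
Here $E_H$ accounts for the truncation at $\frac12$ in $v_n$. It is the number of sample points with some rank at most $H/2$, plus $n$ times the corresponding probability for a new point. Thus $\mathbb EE_H\le2dH$.

The variance $s$ of $M_c$ is at least $\mu/2$, and its fourth central moment is at most $s+3s^2$. Hölder's inequality gives
$$\mathbb E(\mu-M_c)_+=\tfrac12\mathbb E|M_c-\mu|\ge\frac{s}{2\sqrt{1+3s}}\ge\tfrac18\min(\mu,\sqrt\mu).$$
Sum over the cells, and use $\sum_c(\mu-M_c)_+\le k/4$ on the exceptional event.

**(ii)** Take independent components. Let $A$ consist of the positive directions for which $\theta_1/\theta_2$ is not a quotient of odd integers. A new point has half-integer ranks, so $\Psi_p^0(A)=0$.

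The $k$ sample points with $r_1\le k$ are extreme. Each has ranks of different parity with probability at least $\lfloor n/2\rfloor/n\ge1/3$, and then its direction lies in $A$.

**(iii)** Let $R$ be unit-Pareto. Put $X=(2R,R)$ with probability $a\in[0,1)$, and $X=(R,R)$ otherwise. Then $v_2(X_2)=R$, and $v_1(x)=x/(1+a)$ for $x\ge2$.

For every $t\ge2$, the quantity $t\,\mathbb P[v(X)\in t\mathcal C_A]$ equals $0$ if $a=0$, and $1-a$ if $a>0$. The two laws of the sample are within $na$ in total variation. Let $a\downarrow0$. ∎

## References

1. Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* **194**.
2. Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* **106**.
3. Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* **1**.
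4. Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
5. Clémençon, S., Jalalzai, H., Lhaut, S., Sabourin, A. and Segers, J. (2023). Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* **29**. arXiv:2104.03966.
6. Clémençon, S. and Sabourin, A. Weak signals and heavy tails: learning theory meets extreme value analysis. arXiv:2504.06984.
7. Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*
8. van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
9. Einmahl, J. H. J., de Haan, L. and Piterbarg, V. I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.* **29**.
10. Einmahl, J. H. J. and Segers, J. (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.* **37**.
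11. Engelke, S., Gnecco, N. and Sabourin, A. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.
12. Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* **194**.
13. Goix, N., Sabourin, A. and Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. *COLT*.
14. Jalalzai, H., Clémençon, S. and Sabourin, A. (2018). On binary classification in extreme regions. *NeurIPS*.
15. Lhaut, S. and Segers, J. An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. arXiv:2305.16733.
16. Moscovich, A. and Rosset, S. (2022). On the cross-validation bias due to unsupervised preprocessing. *J. R. Stat. Soc. B* **84**.
17. Park, J. and Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* **37**.
18. Thomas, A., Clémençon, S., Gramfort, A. and Sabourin, A. (2017). Anomaly detection in extreme regions via empirical MV-sets on the sphere. *AISTATS*.
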